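# SHARP ERROR ESTIMATES IN TERMS OF THE SLATER MARGIN FOR A HEAT CONTROL PROBLEM WITH STATE AND CONTROL CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a linear-quadratic control problem for the heat equation in which the control values and the final state lie in $L^2$-balls. It is discretized by linear finite elements, piecewise constant controls and the backward Euler method, on quasi-uniform meshes of a smooth convex domain that resolve the control region. Wang and Yu obtained the order $h+\tau^{1/2}$ for the control under Slater's condition. We obtain the order $h+\tau$ under that condition, for data that are only square integrable. More generally, if some feasible control satisfies Slater's strict inequality outside the control region, the error is at most $C(h+\tau/\sqrt{\sigma+\tau})$, where $\sigma\ge0$ is the Slater margin. Here the discrete target ball is enlarged minimally when it cannot be reached. The constant depends on the data only through their size and the margin in the weaker condition. An example shows that the bound is sharp simultaneously in $h$, $\tau$ and $\sigma$. The weaker condition is necessary for first order convergence in $h$, and it holds on an open dense subset of the initial states with $\sigma=0$.

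**Key Words.** Finite element approximation, heat equation, end-point state constraint, Slater condition, sharp error estimate.

## 1. Introduction

Let $\Omega\subset\mathbb R^d$ ($d\le3$) be a bounded convex domain with smooth boundary, let $\omega\subset\Omega$ be a nonempty open polytope with characteristic function $\chi_\omega$, and let $Q=\Omega\times(0,T)$. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $H=L^2(\Omega)$, and add a subscript $Q$ for those of $L^2(Q)$. Functions on $\omega$ are extended by zero. Put
$$\mathcal U=L^2(0,T;L^2(\omega)),\qquad \mathcal K=\{u\in\mathcal U;\ \|u(t)\|\le1\text{ for a.e. }t\}.$$
Given $y_0\in H$ and $y_d\in L^2(Q)$, we study the problem
$$(P)\qquad \min\Big\{J(u)=\tfrac12\|y-y_d\|_Q^2+\tfrac12\|u\|_Q^2;\ u\in\mathcal K,\ \|y(T)\|\le1\Big\},$$
where $y=y(\cdot\,;u)$ solves
$$\partial_ty-\Delta y=\chi_\omega u\ \text{ in }Q,\qquad y=0\ \text{ on }\partial\Omega\times(0,T),\qquad y(0)=y_0 .$$
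Allowing controls on all of $\Omega$ would give the same solution. We call
$$\sigma=1-\min_{u\in\mathcal K}\|y(T;u)\|$$
the *Slater margin*. The problem is feasible if $\sigma\ge0$, and Slater's condition reads

**(A)** $\sigma>0$.

Let $\bar u$ solve $(P)$, and let $\bar U$ solve its discretization $(P_{h\tau})$ with mesh size $h$ and time step $\tau$. Wang and Yu [17, Theorem 6.2] proved that
$$\|\bar u-\bar U\|_Q\le C(h+\tau^{1/2}) \tag{1.1}$$
if (A) holds, $y_0\in H^2(\Omega)\cap H_0^1(\Omega)$ and $y_d\in H^1(0,T;H)$. Their proof uses a bound for the multipliers that degenerates as $\sigma\to0$.

Our purpose is to find the exact order of the error, its dependence on $\sigma$, and the weakest condition under which it holds. We replace (A) by

**(B)** *There is $u^\circ\in\mathcal K$ with $\|y(T;u^\circ)\|\le1$ and $\|y(T;u^\circ)\|_{L^2(\Omega\setminus\omega)}<1$.*

This follows from (A), and it allows $\sigma=0$.

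There are two difficulties. First, a Lagrange multiplier need not exist when $\sigma=0$. We therefore use a normalized multiplier $\theta\in[0,1]$. Under (B), the curvature of the control constraint supplies the coercivity that the cost loses as $\theta\to0$. The discrete solution is then, up to $O(h^2+\tau)$, the projection of the exact solution for a target ball whose radius is perturbed by $O(h^2+\tau)$.

Second, the usual convexity argument only shows that the solution is Hölder continuous in this radius, with exponent $1/2$. Since the control constraint may be active at all times, the gradients of the active constraints could be linearly dependent. Using unique continuation and the sign of the adjoint state at time $T$, we show that this happens only when $\sigma=0$, and we quantify the approach to this case.

Roughly stated, the main result (Theorem 4.1) is that (B) implies
$$\|\bar u-\bar U\|_Q\le C\Big(h+\frac{\tau}{\sqrt{\sigma+\tau}}\Big) \tag{1.2}$$
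for small $h$ and $\tau$, with no coupling between them. The constant is uniform for bounded data that satisfy (B) uniformly. Thus the order is $h+\tau$ under (A), and (1.1) persists at $\sigma=0$. If the discrete target ball cannot be reached, which is possible only when $\sigma=O(h^2+\tau)$, we give it the least reachable radius. Otherwise the scheme is that of [17].

Theorem 5.1 gives a family of problems for which the reverse of (1.2) holds. For a feasible problem that violates (B), estimate (1.1) holds on every interval $(0,T')$ with $T'<T$ (Theorem 6.1), but fails on $(0,T)$ (Theorem 6.2). The corresponding initial states are nowhere dense among those with $\sigma=0$ (Theorem 6.3). We do not know whether any exist.

We now discuss earlier work. For parabolic problems with box constraints on the control and no state constraint, first order in time is due to Meidner and Vexler [11]. The use of supercloseness and post-processing goes back to Meyer and Rösch [12]. For state constraints imposed at all times, the estimates in [6, 10] have order at most $1/2$ in $\tau$. Optimal orders for elliptic problems with finitely many state constraints are given in [8], and end-point constraints with empty interior are treated by penalization in [15].

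The closest result we know is that of Bonifacius, Pieper and Vexler [2]. They treat a free final time, a terminal ball, box constraints and $y_0\in H_0^1(\Omega)$, and reach first order in time up to a logarithm. They assume a second order condition and a linearized Slater condition in the direction of the final time, a variable which $(P)$ does not have. Their bang-bang analysis [3] also assumes the latter condition.

The reduction of a terminal ball constraint to a scalar equation for the multiplier appears, without control constraints, in [7]. The recent paper [9] compares two problems with terminal balls under Slater's condition, and obtains the full order when both optimal controls are interior points of the control set. Square-root behavior in the absence of multipliers is familiar in perturbation theory [4]. We know of no earlier estimate of order $h+\tau$ for $(P)$, and of none that gives the sharp dependence on $\sigma$.

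Section 2 studies the optimality conditions and their dependence on the multiplier. Section 3 introduces the discrete problem. Section 4 proves (1.2), Section 5 proves its sharpness, and Section 6 examines the condition (B).

## 2. Optimality conditions and sensitivity for the problem (P)

Let $A=-\Delta$ with domain $H^2(\Omega)\cap H_0^1(\Omega)$, let $E(t)=e^{-tA}$, and let $\|\cdot\|_1$ be the norm of $H_0^1(\Omega)$. Set
$$(Sf)(t)=\int_0^tE(t-s)f(s)\,ds,\qquad Lf=(Sf)(T).$$
Then $(L^*v)(t)=E(T-t)v$ and $(S^*f)(T)=0$. The space
$$W=H^1(0,T;H)\cap L^2(0,T;H^2(\Omega)\cap H_0^1(\Omega))$$
embeds continuously in $C([0,T];H_0^1(\Omega))$ and compactly in $C([0,T];H)$. Parabolic regularity gives
$$\|Sf\|_W+\|S^*f\|_W\le C\|f\|_Q,\qquad \|L^*v\|_W\le C\|v\|_1. \tag{2.1}$$
For $s>0$, the operator $E(s)$ is injective and its values are real analytic in $\Omega$. Hence
$$\chi_\omega E(s)v\ne0\qquad\text{if }s>0\text{ and }v\neq0. \tag{2.2}$$

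For $R>0$ and $0<\eta\le1$, let $\mathcal D(R,\eta)$ be the set of data with $\|y_0\|+\|y_d\|_Q\le R$ for which some $u^\circ\in\mathcal K$ satisfies
$$\|y(T;u^\circ)\|\le1,\qquad \|y(T;u^\circ)\|_{L^2(\Omega\setminus\omega)}\le1-\eta .$$
This set is weakly sequentially compact, because $\mathcal K$ is. Condition (B) says that the data belong to some $\mathcal D(R,\eta)$. In Sections 2–4, constants depend only on $\Omega,\omega,T,R,\eta$ and the mesh regularity.

Write $y(u)=Ey_0+Su$ and $z(u)=E(T)y_0+Lu$. For $0\le\theta\le1$, define
$$G(u)=\tfrac12\|z(u)\|^2,\qquad F_\theta=\theta J+(1-\theta)G,$$
$$q(u)=-\chi_\omega L^*z(u),\qquad p(\theta,u)=-\theta\chi_\omega S^*(y(u)-y_d)+(1-\theta)q(u).$$
The gradients in $\mathcal U$ are $G'(u)=-q(u)$ and $F_\theta'(u)=\theta u-p(\theta,u)$. For $u\in\mathcal K$, the state $z(u)$ is bounded in $H_0^1(\Omega)$. So $q(u)$ and $p(\theta,u)$ are restrictions to $\omega$ of functions bounded in $W$.

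For $\theta>0$, let $u_\theta$ be the minimizer of $F_\theta$ on $\mathcal K$. The minimizers of $F_0=G$ all have the same final state, and we let $u_0$ be the one with least $J$. Put
$$z_\theta=z(u_\theta),\quad r_\theta=\|z_\theta\|,\quad q_\theta=q(u_\theta),\quad p_\theta=p(\theta,u_\theta),$$
$$m_\theta(t)=\|q_\theta(t)\|,\qquad w_\theta(t)=\max\{\theta,\|p_\theta(t)\|\},\qquad \nu_\theta=w_\theta-\theta .$$
In particular $r_0=1-\sigma$.

**Lemma 2.1.** *For a.e. $t$,*
$$w_\theta u_\theta=p_\theta,\qquad F_\theta'(u_\theta)=-\nu_\theta u_\theta,\qquad \nu_\theta(1-\|u_\theta\|)=0. \tag{2.3}$$
*Moreover, for $v\in\mathcal K$,*
$$F_\theta(v)-F_\theta(u_\theta)\ge\frac12\int_0^Tw_\theta\|v-u_\theta\|^2dt. \tag{2.4}$$

*Proof.* As in [17, Proposition 2.1], the variational inequality says that $p_\theta(t)-\theta u_\theta(t)$ is an outer normal to the unit ball at $u_\theta(t)$. It therefore equals $\nu u_\theta(t)$ with $\nu\ge0$ and $\nu(1-\|u_\theta(t)\|)=0$. Taking norms gives $\theta+\nu=w_\theta(t)$, which is (2.3). Now (2.4) follows from
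$$F_\theta(v)-F_\theta(u_\theta)\ge(F_\theta'(u_\theta),v-u_\theta)_Q+\tfrac\theta2\|v-u_\theta\|_Q^2,$$
since $(u,u-v)\ge\frac12\|u-v\|^2$ whenever $\|v\|\le\|u\|=1$. □

**Lemma 2.2.** *Let a sequence of data converge weakly, let $\theta_n\to\theta$, and let $u^n$ minimize $F_{\theta_n}$ on $\mathcal K$ for the $n$-th data. Along a subsequence, $u^n$ converges weakly to a minimizer $u$ of $F_\theta$ for the limit data. The final states converge in $H$ to $z(u)$, and the functions $p,q$ converge in $C([0,T];H)$ to $p(\theta,u),q(u)$.*

*Proof.* The convergences follow from the bounds above and compact embedding. By weak lower semicontinuity of the norm, the inequality $(\theta_nu^n-p^n,v-u^n)_Q\ge0$ passes to the limit for each $v\in\mathcal K$. □

**Proposition 2.1.** *The function $\theta\mapsto r_\theta$ is continuous and nondecreasing. There is $\bar\theta\in[0,1]$ such that*
$$r_{\bar\theta}\le1\ \text{ if }\bar\theta>0,\qquad r_{\bar\theta}\ge1\ \text{ if }\bar\theta<1, \tag{2.5}$$
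*and $u_{\bar\theta}$ is the unique minimizer of $J$ on $\{u\in\mathcal K;\ \|z(u)\|\le\max\{1,r_0\}\}$. In particular, $\bar u=u_{\bar\theta}$ if $\sigma\ge0$. If $\sigma=0$, the only feasible control is $\bar u=q_0/m_0$.*

*Proof.* Continuity follows from Lemma 2.2. For $\theta<\theta'$ we have
$$F_\theta=(1-\kappa)F_{\theta'}+\kappa G,\qquad \kappa=1-\theta/\theta'\in(0,1]. \tag{2.6}$$
Since $u_{\theta'}$ minimizes $F_{\theta'}$, it follows that
$$0\le F_\theta(u_{\theta'})-F_\theta(u_\theta)\le\kappa\,\big(G(u_{\theta'})-G(u_\theta)\big). \tag{2.7}$$
This proves monotonicity. Take $\bar\theta=1$ if $r_1\le1$, take $\bar\theta=0$ if $r_0>1$, and otherwise solve $r_{\bar\theta}=1$. By its definition, $u_\theta$ minimizes $J$ among the $u\in\mathcal K$ with $\|z(u)\|\le r_\theta$, and $u_1$ minimizes $J$ on $\mathcal K$. This gives the optimality of $u_{\bar\theta}$, and uniqueness follows from strict convexity.

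If $\sigma=0$, every feasible control minimizes $G$, and $w_0=m_0>0$ on $[0,T)$ by (2.2). The last assertion now follows from Lemma 2.1. □

The formula $q_0/m_0$ is the known expression of an optimal target control; see [16].

The next lemma gives the two nondegeneracy properties that we need. The function
$$e_\theta(t)=\min_\pm\|m_\theta(t)u_\theta(t)\pm q_\theta(t)\|$$
measures how far the active constraints are from being linearly dependent.

**Lemma 2.3.** *There is $c_0\in(0,\frac12)$ such that, for all data in $\mathcal D(R,\eta)$ and all $\theta\in[0,1]$:*

(i) *if $\theta=1$ or $r_\theta\ge1-c_0$, then $w_\theta\ge c_0$ on $[0,T]$;*

(ii) *if $|r_\theta-1|\le c_0$, then $\|e_\theta\|_{L^2(0,T)}\ge c_0$, or $(q_\theta(t),u_\theta(t))\ge c_0$ for all $t\in[0,T]$.*

*Proof.* (i) Clearly $w_1\ge1$. If the assertion fails, there is a sequence of data and parameters with $\liminf r_{\theta_n}\ge1$ and $\min w_{\theta_n}\to0$. Then $\theta_n\to0$. Lemma 2.2 gives limit data in $\mathcal D(R,\eta)$ and a minimizer $u$ of $G$ with $\|z(u)\|\ge1$.

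The control $u^\circ$ for the limit data must then minimize $G$ too. Thus $z(u)=z(u^\circ)$ has norm $1$, and $\chi_\omega z(u)\ne0$. Together with (2.2), this shows that $q(u)$ has no zero in $[0,T]$. But $p_{\theta_n}\to q(u)$ uniformly, a contradiction.

(ii) Otherwise there is a sequence with
$$r_{\theta_n}\to1,\qquad \|e_{\theta_n}\|_{L^2(0,T)}\to0,\qquad \limsup_n\min_t\,(q_{\theta_n}(t),u_{\theta_n}(t))\le0 .$$
Pass to the limit by Lemma 2.2 and omit the indices of the limits. By (i) and (2.3), the controls converge in $C([0,T];H)$ to $u=p/w$, and $w>0$. Since $\|z\|=1$, we have $m>0$ on $[0,T)$. Since $e=0$, we have $u=\pm q/m$ there, and by continuity the sign is constant.

In particular $\|u(T)\|=1$. On the other hand,
$$w(T)u(T)=p(T)=(1-\theta)q(T).$$
Hence $q(T)\ne0$ and the sign is $+$. So $(q,u)=m>0$ on $[0,T]$, a contradiction. □

**Theorem 2.1.** *Let the data belong to $\mathcal D(R,\eta)$, let $0\le\theta<\theta'\le1$, and assume $|r_\theta-1|\le c_0$. Put*
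$$D=\|u_\theta-u_{\theta'}\|_Q,\qquad \beta=G(u_{\theta'})-G(u_\theta),\qquad g=G(u_\theta)-G(u_0).$$
*Then $D^2\le C\beta$ and $gD^2\le C\beta^2$.*

*Proof.* By (2.4), (2.7) and Lemma 2.3(i), we have $D^2\le C\kappa\beta$. This gives the first estimate. For the second it is enough to prove
$$\kappa^2g\le CD^2, \tag{2.8}$$
because then $gD^4\le C\kappa^2g\beta^2\le CD^2\beta^2$.

Omit the index $\theta$, and write $u',\nu'$ for $u_{\theta'},\nu_{\theta'}$. By (2.3) and (2.6),
$$\kappa q=\nu u-(1-\kappa)\nu'u'+(1-\kappa)\big(F'_{\theta'}(u)-F'_{\theta'}(u')\big).$$
Let $a=\nu-(1-\kappa)\nu'$. The functions $\nu,\nu'$ are bounded and $F'_{\theta'}$ is Lipschitz, so
$$\|\kappa q-au\|_Q+\|\kappa q-au'\|_Q\le CD. \tag{2.9}$$
Moreover, $\|u(t)\|=1$ where $a(t)>0$, and $\|u'(t)\|=1$ where $a(t)<0$. We treat the two alternatives of Lemma 2.3(ii).

*Case 1: $\|e\|_{L^2(0,T)}\ge c_0$.* If $\|v\|=1$ and $b\ge0$, or if $\|v\|\le1$ and $b=0$, the triangle inequality gives
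$$\big\|\,\|x\|v-x\big\|\le2\|x-bv\|\qquad(x\in H).$$
Apply this with $x=\kappa q(t)$ and $b=|a(t)|$, taking $v=u(t)$ where $a\ge0$ and $v=-u'(t)$ where $a<0$. We get, for a.e. $t$,
$$\kappa e\le2\|\kappa q-au\|+2\|\kappa q-au'\|+C\|u-u'\| .$$
By (2.9), $\kappa\le CD$. Since $g\le C$, (2.8) follows.

*Case 2: $(q,u)\ge c_0$ on $[0,T]$.* Then $m\ge c_0$. By convexity of $G$,
$$g\le(q,u_0-u)_Q\le\int_0^T\big(m-(q,u)\big)\,dt .$$
Where $a>0$, we have $\|u\|=1$, and the inequality used in Case 1 gives
$$2\kappa^2m\big(m-(q,u)\big)=\kappa^2\|mu-q\|^2\le4\|\kappa q-au\|^2 .$$
Where $a\le0$, the inequality $(q,u)\ge0$ gives
$$\kappa^2m\big(m-(q,u)\big)\le\kappa^2m^2\le\|\kappa q-au\|^2 .$$
Dividing by $m$, integrating and using (2.9), we obtain (2.8). □

## 3. The fully discrete problem $(P_{h\tau})$

We use the meshes of [17]. The triangulations $\mathcal T^h$ are shape regular and quasi-uniform. They cover polytopes $\Omega_h\subset\Omega$ whose boundary vertices lie on $\partial\Omega$, and $\omega$ is the interior of a union of elements. Let $V^h$ be the space of continuous piecewise linear functions that vanish outside $\Omega_h$. Let $P_h$ and $R_h$ be the $L^2$ and Ritz projections onto $V^h$, and let $A_h$ be the Galerkin approximation of $A$.

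Put $\tau=T/N$, $t_i=i\tau$ and $I_i=(t_{i-1},t_i]$, and write
$$\delta=h^2+\tau .$$
We assume $\delta\le1$. Let $\Pi_h$ and $\Pi_\tau$ denote averaging over the elements and over the intervals $I_i$. Let $\mathcal K^{h\tau}$ be the set of $U\in\mathcal K$ with $U=\Pi_h\Pi_\tau U$.

For $v\in H$ and $f\in L^2(Q)$, the scheme is
$$\frac{Y^i-Y^{i-1}}\tau+A_hY^i=P_h(\Pi_\tau f)|_{I_i},\qquad Y^0=P_hv. \tag{3.1}$$
Let $Y$ be the step function equal to $Y^i$ on $I_i$, and let $\tilde Y$ be the piecewise linear interpolant of the $Y^i$. Hats denote discrete counterparts of the objects of Section 2. Thus
$$\hat E(t)=(I+\tau A_h)^{-i}P_h\ \text{ on }I_i,\qquad Y=\hat Ev+\hat Sf,\qquad \hat Lf=\int_0^T\hat E(T-t)f(t)\,dt .$$
For $v=y_0$ and $f=U$, we write $\hat y(U)=Y$ and $\hat z(U)=Y^N$.

The discrete target $\hat y_d$ is any step function with $\|\hat y_d-\Pi_\tau y_d\|_Q\le R\tau$. This covers interval averages. It also covers the nodal values used in [17] when $\|\partial_ty_d\|_Q\le R$. The discrete problem is
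$$(P_{h\tau})\qquad\min\Big\{\hat J(U)=\tfrac12\|\hat y(U)-\hat y_d\|_Q^2+\tfrac12\|U\|_Q^2;\ U\in\mathcal K^{h\tau},\ \|\hat z(U)\|\le\rho\Big\},$$
where
$$\rho=\max\{1,\hat r_0\},\qquad \hat r_0=\min_{U\in\mathcal K^{h\tau}}\|\hat z(U)\| .$$
So $\rho=1$ whenever the discrete problem of [17] is feasible.

Define $\hat F_\theta$ and $\hat p(\theta,U)$ by the formulas of Section 2. The gradient of $\hat F_\theta$ on discrete controls is $\theta U-\Pi_h\hat p(\theta,U)$. Let $U_\theta$ be the minimizers on $\mathcal K^{h\tau}$, selected as before, and let $\hat r_\theta=\|\hat z(U_\theta)\|$. The proof of Proposition 2.1 shows that $\hat r_\theta$ is continuous and nondecreasing, and that the unique solution of $(P_{h\tau})$ is $\bar U=U_{\hat\theta}$, where
$$\hat r_{\hat\theta}\le1\ \text{ if }\hat\theta>0,\qquad \hat r_{\hat\theta}\ge1\ \text{ if }\hat\theta<1. \tag{3.2}$$

We use the following standard estimates; see [13, Chapters 1, 3 and 7] and [17, (3.2) and Lemma 5.1]:
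$$\|v-R_hv\|\le Ch^2\|Av\|,\qquad \|v-P_hv\|\le Ch\|v\|_1, \tag{3.3}$$
$$\max_i\|Y^i\|+\|Y\|_{L^2(0,T;H_0^1)}\le C(\|v\|+\|f\|_Q),\qquad \|\partial_t\tilde Y\|_Q\le C(\|v\|_1+\|f\|_Q), \tag{3.4}$$
$$\|(E(t)-\hat E(t))v\|\le C\min\{1,\delta/t\}\|v\|. \tag{3.5}$$
At $t=t_i$, (3.5) is the nonsmooth data estimate. It extends to $t\in I_i$ because $\|E(t)-E(t_i)\|\le\tau/t$.

**Lemma 3.1.** *Let $v\in H_0^1(\Omega)$, $f\in L^2(Q)$, $y=Ev+Sf$ and $\psi\in W$. Then*
$$(Y^N-y(T),\psi(T))+(\tilde Y-y,-\partial_t\psi+A\psi)_Q=(\tilde Y-Y,A\psi)_Q+(f,\Pi_\tau\psi-\psi)_Q+\varepsilon, \tag{3.6}$$
*where $|\varepsilon|\le Ch^2(\|v\|_1+\|f\|_Q)\|\psi\|_W$.*

*Proof.* Integration by parts turns the left side into
$$(P_hv-v,\psi(0))+(\partial_t\tilde Y-f,\psi)_Q+(\tilde Y,A\psi)_Q .$$
Testing (3.1) with $R_h\psi(t)$ gives $(\partial_t\tilde Y-\Pi_\tau f,R_h\psi)_Q+(Y,A\psi)_Q=0$. Subtracting, we obtain (3.6) with
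$$\varepsilon=(P_hv-v,\psi(0)-P_h\psi(0))+(\partial_t\tilde Y-\Pi_\tau f,\psi-R_h\psi)_Q .$$
Now apply (3.3) and (3.4). □

**Lemma 3.2.** *Whenever the right sides are finite,*
$$\|(S-\hat S)f\|_Q+\|(S^*-\hat S^*)f\|_Q\le C\delta\|f\|_Q,\qquad \|(E-\hat E)v\|_Q=\|(L^*-\hat L^*)v\|_Q\le C\delta\|v\|_1, \tag{3.7}$$
$$\|S^*Ev-\hat S^*\hat Ev\|_Q\le C\delta\|v\|, \tag{3.8}$$
$$\|(L-\hat L)f\|\le C\delta^{1/2}\|f\|_Q,\qquad \|(L-\hat L)f\|\le C\delta\|f\|_{H^1(0,T;H)} . \tag{3.9}$$
*If $f\in\mathcal U$ and $\Pi_hf=0$, then*
$$\|\hat Sf\|_Q+\|\hat Lf\|+\|Lf\|\le Ch\|f\|_Q. \tag{3.10}$$

*Proof.* Take $\psi=S^*(\tilde Y-y)$ in (3.6) and use $\|\tilde Y-Y\|_Q\le\tau\|\partial_t\tilde Y\|_Q$. This gives $\|Y-y\|_Q\le C\delta(\|v\|_1+\|f\|_Q)$. Reversing time yields the remaining parts of (3.7).

Since $\|(Sf)(t)\|\le t^{1/2}\|f\|_Q$, (3.5) gives
$$|((E-\hat E)v,Sf)_Q|\le C\delta\|v\|\,\|f\|_Q\int_0^Tt^{-1/2}dt .$$
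This bounds $S^*(E-\hat E)v$, while (3.7) bounds $(S^*-\hat S^*)\hat Ev$. Hence (3.8) holds.

The first part of (3.9) follows from (3.5) and the Cauchy–Schwarz inequality. For the second, write $f=(f-f(T))+f(T)$. The first term is handled by (3.5) and $\|f(t)-f(T)\|\le(T-t)^{1/2}\|\partial_tf\|_Q$. For the constant term, note that
$$\int_0^TE\,dt=A^{-1}(I-E(T)),\qquad\int_0^T\hat E\,dt=A_h^{-1}P_h(I-\hat E(T)).$$
These operators differ by $O(\delta)$, by (3.3), (3.5) and $A_h^{-1}P_h=R_hA^{-1}$.

Finally, if $f\in\mathcal U$ and $\Pi_hf=0$, Poincaré's inequality on the elements gives
$$|(f,\psi)_Q|\le Ch\|f\|_Q\|\psi\|_{L^2(0,T;H_0^1)} .$$
The operators $\hat S^*$, $\hat L^*$ and $L^*$ are uniformly bounded with values in $L^2(0,T;H_0^1(\Omega))$. So (3.10) follows by duality. □

## 4. Error estimate between the solutions of (P) and $(P_{h\tau})$

We first compare the two problems at the same value of $\theta$.

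**Lemma 4.1.** *There is $\delta_0>0$ such that, if the data belong to $\mathcal D(R,\eta)$, $\delta\le\delta_0$ and $w_\theta\ge c_0$ on $[0,T]$, then*
$$\|U_\theta-\Pi_hu_\theta\|_Q+\|\hat z(U_\theta)-z_\theta\|+\|\hat p(\theta,U_\theta)-p_\theta\|_Q\le C\delta .$$

*Proof.* We omit $\theta$. Since $p$ is the restriction of a function bounded in $W$,
$$\sup_t\|p-\Pi_hp\|\le Ch,\qquad\sup_t\|p-\Pi_\tau p\|\le C\tau^{1/2},\qquad\|p-\Pi_\tau p\|_Q\le C\tau .$$
Since $u=p/w$, $w\ge c_0$ and $|\partial_tw|\le\|\partial_tp\|$, we also have
$$\|u\|_{H^1(0,T;H)}\le C,\qquad\|u-\Pi_hu\|_Q\le Ch. \tag{4.1}$$

Put $\pi=\Pi_\tau\Pi_hp$ and $\tilde w=\max\{\theta,\|\pi\|\}$. For small $\delta$ we have $\tilde w\ge c_0/2$. Our comparison control is $V=\pi/\tilde w\in\mathcal K^{h\tau}$. With $w_h=\max\{\theta,\|\Pi_hp\|\}$, orthogonality gives
$$0\le w^2-w_h^2\le\|p-\Pi_hp\|^2\le Ch^2 .$$
Also $|w_h-\tilde w|\le\|p-\Pi_\tau p\|$. Thus $\|w-\tilde w\|_{L^2(0,T)}\le C\delta$. As $\Pi_hu=\Pi_hp/w$, it follows that
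$$\|V-\Pi_hu\|_Q\le C\delta. \tag{4.2}$$

Write $V=(V-\Pi_hu)+(\Pi_hu-u)+u$. From (4.1), (4.2), (3.5) and Lemma 3.2 we get
$$\|\hat SV-Su\|_Q+\|\hat z(V)-z\|\le C\delta. \tag{4.3}$$
Next,
$$\begin{aligned}\hat S^*(\hat y(V)-\hat y_d)-S^*(y(u)-y_d)={}&(\hat S^*\hat E-S^*E)y_0+\hat S^*(\hat SV-Su)\\&+(\hat S^*-S^*)(Su-y_d)+\hat S^*(\Pi_\tau y_d-\hat y_d),\end{aligned}$$
$$\hat L^*\hat z(V)-L^*z=\hat L^*(\hat z(V)-z)+(\hat L^*-L^*)z .$$
Each term is $O(\delta)$ in $L^2(Q)$, by (3.7), (3.8), (4.3) and $\|z\|_1\le C$. Therefore
$$\|\hat p(V)-p\|_Q\le C\delta. \tag{4.4}$$

The discrete gradient at $V$ is
$$\theta V-\Pi_h\hat p(V)=-(\tilde w-\theta)V+\Pi_\tau\Pi_h(p-\hat p(V)),$$
and $\|V(t)\|=1$ where $\tilde w(t)>\theta$. The argument for (2.4) now yields
$$0\ge\hat F(U)-\hat F(V)\ge\frac{c_0}4\|U-V\|_Q^2-C\delta\|U-V\|_Q .$$
So $\|U-V\|_Q\le C\delta$. The lemma follows from (4.2)–(4.4) and the stability estimate (3.4). □

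Let $\bar P=\hat p(\hat\theta,\bar U)$. We define the post-processed control
$$\tilde u(t)=\frac{\bar P(t)}{\max\{\hat\theta,\|\bar P(t)\|\}},$$
with $\tilde u(t)=0$ if the denominator vanishes. The following is the main result.

**Theorem 4.1.** *Let $R>0$ and $0<\eta\le1$. There are $C,\delta_0>0$ such that, for all data in $\mathcal D(R,\eta)$ and all $h,\tau$ with $\delta=h^2+\tau\le\delta_0$,*
$$\|\bar u-\bar U\|_Q\le C\Big(h+\frac\tau{\sqrt{\sigma+\tau}}\Big), \tag{4.5}$$
$$\|\Pi_h\bar u-\bar U\|_Q+\|\bar u-\tilde u\|_Q+\|z(\bar u)-\hat z(\bar U)\|\le\frac{C\delta}{\sqrt{\sigma+\delta}} . \tag{4.6}$$
*Moreover, $\rho\le\max\{1,1-\sigma+C\delta\}$.*

*Proof.* We first claim that $\hat\theta=1$ or $r_{\hat\theta}\ge1-c_0$. If not, choose $\theta>\hat\theta$ with $r_\theta=1-c_0$, or $\theta=1$ if there is no such value. In both cases $r_\theta\le1-c_0$, and Lemma 2.3(i) allows us to apply Lemma 4.1. With (3.2) this gives
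$$1\le\hat r_{\hat\theta}\le\hat r_\theta\le1-c_0+C\delta,$$
which is false for small $\delta$.

Hence Lemma 4.1 applies at $\hat\theta$, and $|\hat r_{\hat\theta}-r_{\hat\theta}|\le C\delta$. If $\rho>1$, then $\hat\theta=0$ and $\rho\le r_0+C\delta$. This proves the last assertion.

We now compare $\hat\theta$ with $\bar\theta$, using (2.5), (3.2) and monotonicity:
$$1-C\delta\le r_{\hat\theta}\le r_{\bar\theta}\le1\quad\text{if }\hat\theta<\bar\theta,\qquad\quad 1\le r_{\bar\theta}\le r_{\hat\theta}\le1+C\delta\quad\text{if }\hat\theta>\bar\theta. \tag{4.7}$$
In either case Theorem 2.1 applies to these two parameters, with
$$\beta\le C\delta,\qquad g\ge\tfrac12(1-r_0^2)-C\delta\ge\tfrac12\sigma-C\delta .$$
For $D=\|\bar u-u_{\hat\theta}\|_Q$ it gives $D^2\le C\delta$ and $\sigma D^2\le C\delta^2+C\delta D^2$. Therefore
$$\|\bar u-u_{\hat\theta}\|_Q\le\frac{C\delta}{\sqrt{\sigma+\delta}}. \tag{4.8}$$
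This is trivially true if $\hat\theta=\bar\theta$.

With $\hat w=\max\{\hat\theta,\|\bar P\|\}$, we have
$$w_{\hat\theta}(\tilde u-u_{\hat\theta})=\bar P-p_{\hat\theta}+(w_{\hat\theta}-\hat w)\tilde u .$$
So $\|\tilde u-u_{\hat\theta}\|_Q\le2c_0^{-1}\|\bar P-p_{\hat\theta}\|_Q$. Since $\sigma+\delta\le2$, Lemma 4.1 and (4.8) now give (4.6). Finally, (4.5) follows from Lemma 4.1, (4.1), (4.8) and
$$\frac{\delta}{\sqrt{\sigma+\delta}}\le h+\frac{\tau}{\sqrt{\sigma+\tau}} .\qquad\square$$

**Corollary 4.1.** *Let $y_0\in L^2(\Omega)$ and $y_d\in L^2(Q)$, and assume (A). For small $h$ and $\tau$ we have $\rho=1$ and, with a constant depending on the data,*
$$\|\bar u-\bar U\|_Q\le C(h+\tau),\qquad\|\bar u-\tilde u\|_Q\le C(h^2+\tau).$$

*Proof.* Apply Theorem 4.1 with $\eta=\sigma$. □

## 5. Sharpness of the error estimate

From now on constants may depend on the data. We shall use the inequality
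$$h\|\nabla v\|_{L^2(\omega)}\le C\|v-\Pi_hv\|_{L^2(\omega)}+Ch^2\|v\|_{H^2(\omega)}. \tag{5.1}$$
On one element it holds for affine functions, without the last term, by scaling. The general case follows by the Bramble–Hilbert lemma.

We first construct a problem with $\sigma=0$ for which the time discretization makes the target easier to reach.

**Lemma 5.1.** *For each $d\le3$ there are $\Omega,\omega,T$ and $y_0^*\in C_c^\infty(\Omega)$ with margin zero, such that the feasible control $u_*$, its state $y_*$ and $z_*=y_*(T)$ satisfy*
$$\chi_\omega z_*\ne0,\qquad\Gamma:=(\partial_ty_*,AL^*z_*)_Q>0 .$$

*Proof.* Take $\bar\omega\subset\Omega$ and $\phi\in C_c^\infty(\Omega)$ with $\|\phi\|=1$, equal on $\omega$ to a positive multiple of $1+|x|^2$. Put $v=-\chi_\omega\phi/\|\chi_\omega\phi\|$, so that $(v,A\phi)>0$. Dilate $\Omega$, $\omega$ and $\phi$ by a factor $\ell$, preserving $\|\phi\|$. This multiplies $(v,A\phi)$ by $\ell^{-2}$ and $\|A\phi\|^2$ by $\ell^{-4}$. We may thus assume
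$$(v-A\phi,A\phi)>0 .$$

For the initial state $a\phi$ with $a\ge0$, the number $r_0$ is continuous in $a$ and differs from $a\|E(T)\phi\|$ by at most $T$. Choose $a$ with $r_0=1$, and put $y_0^*=a\phi$. As $T\to0$, we have $a\to1$ and $z_*\to\phi$. By Proposition 2.1, $\sup_t\|u_*(t)-v\|\to0$.

The energy identity reads
$$\tfrac12\|A^{1/2}Lf\|^2+\|ASf\|_Q^2=(f,ASf)_Q .$$
It gives $\|AS(u_*-v)\|_Q^2=o(T)$. Since $(ASv)(t)=(I-E(t))v$, we get $\|ASu_*\|_Q^2=o(T)$. Using the identity again,
$$\|AL^*Lu_*\|_Q^2\le\tfrac12\|A^{1/2}Lu_*\|^2=o(T).$$
Hence $\|Ay_*-A\phi\|_Q^2+\|AL^*z_*-A\phi\|_Q^2=o(T)$. As $\partial_ty_*=u_*-Ay_*$, we conclude that
$$\Gamma=T(v-A\phi,A\phi)+o(T).$$
Any small $T$ therefore works. □

**Theorem 5.1.** *For each $d\le3$ there are $\Omega,\omega,T$, a smooth target $y_d$ and initial states $y_0^\sigma\in C_c^\infty(\Omega)$, $0\le\sigma<1$, with the following properties. The data $(y_0^\sigma,y_d)$ have margin $\sigma$ and belong to one set $\mathcal D(R,\eta)$. For any family of meshes as in Section 3, there is $c>0$ such that*
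$$\|\bar u-\bar U\|_Q\ge c\Big(h+\frac\tau{\sqrt{\sigma+\tau}}\Big)\qquad\text{whenever }\sigma+h+\tau\le c .$$

*Proof.* **Step 1: the data.** Start from Lemma 5.1. For the initial state $ay_0^*$, the number $r_0$ is a convex function of $a$, equal to $0$ at $a=0$ and to $1$ at $a=1$. So there is $a(\sigma)\in(0,1]$ such that $y_0^\sigma=a(\sigma)y_0^*$ has margin $\sigma$, and $a(\sigma)\to1$ as $\sigma\to0$. The controls $u^\circ=a(\sigma)u_*$ show that one $\eta$ serves for all $\sigma$.

Choose a smooth $y_d$ such that
$$\chi_\omega\big(S^*(y_*-y_d)\big)(0)\notin\mathbb R\,u_*(0). \tag{5.2}$$
This is possible because $(S^*y_d)(0)$ can be any finite combination of eigenfunctions of $A$.

Suppose that the theorem is false. Then there is a sequence $(\sigma,h,\tau)\to0$ along which
$$\|\bar u-\bar U\|_Q=o\big(h+\tau/\sqrt{\sigma+\tau}\big). \tag{5.3}$$

**Step 2: limits along the sequence.** Let $\theta$ be any of $0,\bar\theta,\hat\theta$. By (4.7) and $r_{\bar\theta}\le1$, we have $\limsup r_\theta\le1$. Every limit control given by Lemma 2.2 is thus feasible for $y_0^*$, and so equals $u_*$. A positive limit of $\theta$ would contradict (5.2), by (2.3) at $t=0$.

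Hence $\theta\to0$, and $p_\theta$ converges uniformly to $-\chi_\omega L^*z_*$, which has no zero in $[0,T]$. Eventually, therefore,
$$\|p_\theta(t)\|\ge c_1>0,\qquad\|u_\theta(t)\|=1,\qquad\|z(\bar u)\|=1,\qquad\|\hat z(\bar U)\|\ge1. \tag{5.4}$$
Also $\bar u\to u_*$ and $\bar U\to u_*$ in $\mathcal U$.

The controls $\bar u$ are bounded in $L^2(0,T;H^2(\omega))$. The gradient of $u_*$ does not vanish identically on $\omega\times(0,T)$. Otherwise $E(s)z_*$ would be constant in $\Omega$ by analyticity, and hence zero. By (5.1) and weak lower semicontinuity, we eventually have
$$\|\bar u-\bar U\|_Q\ge\|\bar u-\Pi_h\bar u\|_Q\ge c_2h$$
with $c_2>0$. With (5.3), this forces $h^2=o(\tau)$.

**Step 3: the error in the constraint.** Apply (3.6) with $v=y_0^\sigma$, $f=\bar U$ and $\psi=L^*z_*$. Since $\bar U$ is a step function,
$$(\hat z(\bar U)-z(\bar U),z_*)=(\tilde Y-Y,A\psi)_Q+O(h^2).$$
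On $I_i$ we have $\tilde Y-Y=-(t_i-t)\partial_t\tilde Y$. Replacing $A\psi$ by $\Pi_\tau A\psi$ costs $o(\tau)$, so the right side equals $-\frac\tau2(\partial_t\tilde Y,A\psi)_Q+o(\tau)$. By (3.4) and (3.7), $\partial_t\tilde Y$ converges weakly to $\partial_ty_*$. Thus
$$(z(\bar U)-\hat z(\bar U),z_*)=\tfrac12\Gamma\tau+o(\tau).$$
By Lemma 4.1, (4.1) and (3.10), both $z(\bar U)$ and $\hat z(\bar U)$ lie within $O(\tau)$ of $z_{\hat\theta}$, which tends to $z_*$. Consequently,
$$\|z(\bar U)\|^2=\|\hat z(\bar U)\|^2+\Gamma\tau+o(\tau)\ge1+\Gamma\tau+o(\tau). \tag{5.5}$$

**Step 4: the error in the control.** Define a norm on $\mathcal U$ by
$$[v]^2=\int_0^Tm_0\|v\|^2dt+\|Lv\|^2 .$$
Then $[v]\le C\|v\|_Q$. Expanding $G$ at $u_0=q_0/m_0$ gives
$$\|z(v)\|^2-r_0^2=[v-u_0]^2+\int_0^Tm_0(1-\|v\|^2)\,dt. \tag{5.6}$$
By (5.4), $[\bar u-u_0]^2=1-r_0^2\le2\sigma$.

Where $\|\bar U(t)\|<1$, discrete optimality gives $\|\Pi_h\bar P(t)\|\le\hat\theta\to0$, whereas $\|p_{\hat\theta}(t)\|\ge c_1$. Since $\|\Pi_h\bar P-p_{\hat\theta}\|_Q\le C(h+\tau)$, this set of times has measure $O(h^2+\tau^2)=o(\tau)$. So (5.5) and (5.6) eventually give $[\bar U-u_0]^2\ge1-r_0^2+\Gamma\tau/2$. It follows that
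$$C\|\bar u-\bar U\|_Q\ge\sqrt{1-r_0^2+\Gamma\tau/2}-\sqrt{1-r_0^2}\ge\frac{\Gamma\tau}{4\sqrt{2\sigma+\Gamma\tau/2}} .$$
Together with the lower bound $c_2h$, this contradicts (5.3). □

**Remark 5.1.** The loss of order is not caused by enlarging the target ball. Steps 3 and 4 apply along any sequence $(\sigma,h,\tau)\to0$ with $h^2=o(\tau)$. If $\hat\theta$ were $0$, Lemma 4.1 would give $[\bar U-u_0]^2=o(\tau)$, contrary to Step 4. So $\rho=1$ eventually along such a sequence.

## 6. The problem (P) without the condition (B)

Since (A) implies (B), only the case $\sigma=0$ remains. Write $z,q,m$ for $z_0,q_0,m_0$. Then $\|z\|=1$, $\bar u=q/m$, and $m>0$ on $[0,T)$. Condition (B) fails exactly when $\chi_\omega z=0$.

**Theorem 6.1.** *If $\sigma=0$, then, whether or not (B) holds,*
$$\int_0^Tm\,\|\bar u-\bar U\|^2dt+\|z-\hat z(\bar U)\|^2\le C(h^2+\tau).$$
*In particular, $\|\bar u-\bar U\|_{L^2(0,T';H)}\le C_{T'}(h+\tau^{1/2})$ for every $T'<T$.*

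*Proof.* For $V\in\mathcal K$, (3.5) and (3.7) give
$$(z,\hat z(V)-z(V))=(z,(\hat E(T)-E(T))y_0)+((\hat L^*-L^*)z,V)_Q=O(\delta).$$
Also $(z,z(V)-z)=(q,\bar u-V)_Q$. Hence, uniformly in $V$,
$$\|\hat z(V)\|^2-1=\|\hat z(V)-z\|^2+2(q,\bar u-V)_Q+O(\delta). \tag{6.1}$$

First take $V=\Pi_h\bar u$. By (3.5), (3.9) and (3.10), $\|\hat z(V)-z\|^2\le C\delta$. The interpolation inequality $\|q\|_{H^1(\omega)}^2\le Cm\|q\|_{H^2(\omega)}$ gives
$$(q,\bar u-V)_Q=\int_0^T\frac{\|q-\Pi_hq\|^2}m\,dt\le Ch^2\int_0^T\|q\|_{H^2(\omega)}\,dt\le Ch^2 .$$
Since $\Pi_\tau V\in\mathcal K^{h\tau}$ has the same discrete state as $V$, we obtain $\rho^2\le1+C\delta$.

Now take $V=\bar U$ in (6.1), and use $2(q,\bar u-\bar U)\ge m\|\bar u-\bar U\|^2$. □

**Theorem 6.2.** *If $(P)$ is feasible and (B) fails, then $h^{-1}\|\bar u-\bar U\|_Q\to\infty$ as $h\to0$, uniformly in $\tau$. Hence, for a feasible problem, (1.1) holds for all small $h$ and $\tau$ if and only if (B) holds.*

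*Proof.* We have $\|\bar u-\bar U\|_Q\ge\|\bar u-\Pi_h\bar u\|_Q$, and $\bar u\in L^2(0,T';H^2(\omega))$ for every $T'<T$. By (5.1), it suffices to prove that
$$\int_0^T\|\bar u\|^2_{H^1(\omega)}\,dt=\infty .$$

Let $\zeta(x)=\operatorname{dist}(x,\mathbb R^d\setminus\omega)$. On each simplex of a fixed triangulation of $\omega$, compare a function $v$ with its composition with the contraction of ratio $1-\epsilon$ about the barycenter. The image of this contraction lies in $\{\zeta\ge c\epsilon\}$. Hence
$$\|v\|_{L^2(\omega)}\le C\epsilon\|v\|_{H^1(\omega)}+C\epsilon^{-1}\|\zeta v\|\qquad(0<\epsilon\le\tfrac12).$$
Optimizing in $\epsilon$ gives
$$\|v\|^2_{L^2(\omega)}\le C\|\zeta v\|\,\|v\|_{H^1(\omega)}. \tag{6.2}$$

Let $\psi=L^*z$ and $n(t)=\|\zeta\psi(t)\|$. Then $n>0$ on $[0,T)$, and
$$-nn'=-\|\zeta\nabla\psi\|^2-2(\zeta\nabla\psi,\psi\nabla\zeta)\le m^2 .$$
By (6.2) with $v=\bar u(t)$,
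$$-(\log n)'\le m^2/n^2\le C\|\bar u\|_{H^1(\omega)}^2 .$$
Since (B) fails, $n(T)=0$, and the integral diverges. The last assertion follows from this and Theorem 4.1. □

Finally, let $\Sigma\subset H$ be the set of initial states with margin zero, and let $\Sigma_0\subset\Sigma$ be the set of those that violate (B). We use two known results.

The first is the Davies–Gaffney estimate [5]: for measurable $X,X'\subset\Omega$,
$$\|\chi_XE(s)\chi_{X'}\|\le e^{-\operatorname{dist}(X,X')^2/(4s)} .$$

The second is propagation of smallness [14], [1, Theorem 4]. Let $f$ be real analytic in a ball $B_{2\ell}$, with $|\partial^\alpha f|\le M|\alpha|!\,(\lambda\ell)^{-|\alpha|}$ for some $\lambda\in(0,1]$. If $X\subset B_\ell$ has positive measure, then
$$\|f\|_{L^\infty(B_\ell)}\le CM^{1-\gamma}\Big(\frac1{|X|}\int_X|f|\Big)^\gamma, \tag{6.3}$$
where $C$ and $\gamma\in(0,1)$ depend only on $d$, $\lambda$ and $|X|/|B_\ell|$.

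**Lemma 6.1.** *Let $y_0\in\Sigma_0$ and $b>0$. There is $c>0$ such that $\|\chi_\omega E(s)v\|\ge ce^{-b/s}$ whenever $0<s\le T$ and $\|v-z\|\le c$.*

*Proof.* The state, continued past $T$ with zero control, solves the homogeneous heat equation outside $\bar\omega$. So $z$ is real analytic in $\Omega\setminus\bar\omega$, and it is not identically zero on some component of this set. Take a boundary point $x_0\in\Omega$ of that component. Then $x_0\in\partial\omega$, and $z\not\equiv0$ on every ball $B_\ell=B(x_0,\ell)$. For small $\ell$, the ratio $|\omega\cap B_\ell|/|B_\ell|$ is a positive constant.

Let $\xi\in C_c^\infty(\Omega)$ equal $1$ on $B_{7\ell}$, and let $\|v\|\le2$. The function $\xi E(s)v$ solves the heat equation in $\mathbb R^d$ with a source that is bounded in $L^2$ and vanishes on $B_{7\ell}$. By the Gaussian representation formula, it extends holomorphically to the complex ball of radius $3\ell$ about $x_0$, with the bound $M=C_\ell e^{3\ell^2/s}$. Cauchy's estimates and (6.3), with $\lambda=d^{-1/2}$, give
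$$\|E(s)v\|_{L^2(B_\ell)}\le C_\ell\,e^{3\ell^2/s}\|\chi_\omega E(s)v\|^\gamma,$$
where $\gamma$ does not depend on $\ell$.

Fix $\ell$ with $3\ell^2\le b\gamma$. For small $s$ and $v$ near $z$, the left side is at least $\frac12\|z\|_{L^2(B_\ell)}>0$. This proves the assertion for small $s$. The remaining values of $s$ are covered by (2.2) and continuity. □

**Theorem 6.3.** *The set $\Sigma$ is a $C^1$ hypersurface of $H$, and $\Sigma_0$ is closed and nowhere dense in $\Sigma$.*

*Proof.* We have $z=(I-\mathcal P)E(T)y_0$, where $\mathcal P$ is the metric projection onto the closed convex set $-L\mathcal K$. Thus $z$ depends continuously on $y_0$, and $\Sigma_0$ is closed. The function $\frac12r_0^2$ of $y_0$ is $C^1$ with gradient $E(T)z$, which is nonzero on $\Sigma$. So $\Sigma$ is a $C^1$ hypersurface.

Fix $y_0\in\Sigma_0$ and a ball $\omega_0$ with $\bar\omega_0\subset\omega$. Put $\ell_0=\operatorname{dist}(\omega_0,\Omega\setminus\omega)$ and $b=\ell_0^2/32$. Every point of $\Omega$ is at distance at least $\ell_0/2$ from $\omega_0$ or from $\Omega\setminus\omega$. The Davies–Gaffney estimate therefore gives
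$$|(E(s)v,\chi_\omega E(s)v')|\le2e^{-2b/s}\|v\|\,\|v'\|\qquad\big(v\in L^2(\omega_0),\ v'\in L^2(\Omega\setminus\omega)\big). \tag{6.4}$$

Let $y_0'\in\Sigma_0$ be near $y_0$, and mark its quantities by primes. Put
$$f=E(T)(y_0-y_0')=z-z'-L(\bar u-\bar u').$$
The map $I-\mathcal P$ is firmly nonexpansive, so $\|z-z'\|^2\le(f,z-z')$. Since $z$ and $z'$ vanish on $\omega$, this yields $\|z-z'\|\le\|f\|_{L^2(\Omega\setminus\omega)}$. Moreover,
$$\bar u-\bar u'=\frac{q-q'}m+\frac{(m'-m)\,q'}{mm'},\qquad|m-m'|\le\|z-z'\| .$$
For $v\in L^2(\omega_0)$, (6.4) and Lemma 6.1 now give
$$|(v,f)|=|(L^*v,\bar u-\bar u')_Q|\le C\|v\|\,\|z-z'\| .$$
Thus, with $C$ independent of $y_0'$,
$$\|f\|_{L^2(\omega_0)}\le C\|f\|_{L^2(\Omega\setminus\omega)}. \tag{6.5}$$

Suppose that $\Sigma_0$ contains a neighborhood of $y_0$ in $\Sigma$. Differentiating along curves in $\Sigma$, we obtain (6.5) for all $f\in E(T)H$ with $(f,z)=0$. Since $E(T)H$ is dense in $H$, these $f$ are dense in $z^\perp$. So (6.5) holds on all of $z^\perp$. But a nonzero $f\in L^2(\omega_0)$ belongs to $z^\perp$ and violates (6.5). □
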